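\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Dimension-Free E-Discovery Protocols in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-party classification for electronic discovery, where a defendant must produce almost all responsive documents while few non-responsive ones are exposed. Dong, Hartline, Shan, and Vijayaraghavan (2024) gave protocols for one-dimensional data that no linear classifier labels perfectly. They asked for guarantees in high dimensions, where finding the best linear classifier is intractable. We give a polynomial-time protocol that has their recall guarantee on every instance in every dimension. Suppose that the $n$ documents come from a nearly log-concave distribution, that a constant fraction are responsive, and that the optimal error plus the error tolerance exceeds a polynomial in the dimension and $\log n$. Then, for arbitrary labels, the protocol discloses $O(\log n)$ non-responsive documents, with no dependence on the dimension. We also determine the minimum disclosure of such high-dimensional instances up to a constant factor, including when responsive documents are rare, and our protocol nearly attains it. Without an assumption on the documents, no efficient protocol comes within a factor $n^{1-\eps}$ of the minimum unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
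\end{abstract}

\section{Introduction}

Electronic discovery (e-discovery) is the stage of a lawsuit in which a defendant (Alice) must give a plaintiff (Bob) the documents that are responsive to his request. Alice sorts the documents herself, and she may prefer that some responsive ones are never found. Bob can check her work only by reading documents that she has withheld. If she was honest, each such check exposes something that she was entitled to keep private.

\citet{dong2022} formulated this conflict as a problem of protocol design. Documents are points in $\R^d$, and a trusted party who cannot judge responsiveness chooses the points that Bob sees. When a hyperplane separates responsive from non-responsive documents, their critical points protocol has three properties at once: it is accountable, it runs in polynomial time, and its disclosure is minimal on every instance.

\citet{dong2024} took up the \emph{non-realizable} setting, in which the best linear classifier makes $\err^*>0$ errors. For $n$ points on a line and a tolerance $k\ge1$, their protocol ensures with probability $1-\delta$ that fewer than $\err^*+k$ responsive documents stay hidden. An honest Alice discloses $O((1+\err^*/k)\ln n\ln(1/\delta))+\err^*$ non-responsive documents in expectation. For high-dimensional data they run this protocol inside continuous active learning \citep{cormack2014} and evaluate it experimentally. Their first open question is whether comparable guarantees can be proved in high dimensions. They suggest that computational intractability may force an assumption on the data. They also ask whether a much smaller privacy loss is possible.

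There are two obstacles. The first is that their protocol starts from an optimal classifier. Even for Gaussian data, finding a classifier with nearly optimal error is hard under cryptographic assumptions \citep{dkr2023}. The second is that in high dimensions every document can typically be cut off from all the others by a hyperplane, so it is unclear that any document can be left unchecked. Uniform sampling avoids both obstacles, but it needs about $n/k$ documents to rule out $k$ hidden ones.

We overcome both obstacles. Writing $n^+$ for the number of responsive documents, our contributions are the following.

\begin{enumerate}
\item We give a polynomial-time protocol with the recall guarantee of \citet{dong2024} on \emph{every} instance in every dimension (Theorem~\ref{thm:main}). The coefficient of $\err^*$ remains one, although the protocol never computes an optimal classifier. A distributional assumption enters only in the privacy guarantee. This matters because the documents come from Alice, and Bob has no reason to trust an assumption about them.

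\item Suppose that the documents are drawn from an unknown, nearly log-concave distribution. For every labeling with $n^+\le n/2$ and $\err^*+k\ge\mathrm{poly}(d,\ln n)$, an honest Alice discloses
\[
O\left(\left[\Big(\frac{n}{n^++k}\Big)^{1+\eps}+\ln\frac{n}{\err^*+k}\right]\ln\frac1\delta\right)
\]
non-responsive documents, where $\eps>0$ is any fixed constant. The bound grows with neither $d$ nor $\err^*$. When a constant fraction of the documents are responsive, it is exponentially smaller than the cost of uniform sampling. The protocol also tolerates $k/200$ labeling mistakes by Alice.

\item We show that on these instances, in high dimensions, the same expression with $\eps=0$ is the minimum possible disclosure up to a constant factor (Theorem~\ref{thm:opt}). The lower bound holds for each labeling separately. It applies even to computationally unbounded protocols designed for that one instance.

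\item We show that some assumption on the documents is necessary (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no accountable polynomial-time protocol is within a factor $n^{1-\eps}$ of the minimum on all instances. Thus the three properties of the critical points protocol cannot all be kept in the non-realizable setting.
\end{enumerate}

\paragraph{Related Work.}
An appendix of \citet{dong2024} gives a high-dimensional recall bound. It assumes an oracle for all optimal classifiers and a consistency condition on Alice's report, and it does not bound disclosure. The closest subsequent work is by \citet{bhandari2025}, who bound disclosure for a general hypothesis class by its robust Leave-One-Out dimension. For linear classifiers with margin above $1/3$, their bound is dimension-free and linear in the number of errors. We assume no margin, and on the corpora of Theorem~\ref{thm:opt} the Leave-One-Out dimension of linear classifiers is $n$. \citet{anthony2026} show that uniform sampling is an optimal audit of the withheld documents when the target is an absolute number of misses. Related models include learning with costly negative labels \citep{sabato2013} and PAC verification \citep{goldwasser2021}. The term $n/n^+$ in our lower bound parallels a label complexity bound of \citet{dkm2024}.

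Checking a distributional assumption before relying on it is the idea of testable learning \citep{rubinfeld2023}. We borrow localization to slabs from \citet{awasthi2017}, and moment certificates inside a slab from \citet{gollakota2023}. Both papers treat hyperplanes through the origin; \citet{dklz2024} treat general hyperplanes for Gaussian data. Slabs on which a hypothesis performs badly were used to generate separating directions by \citet{chen2020} and \citet{dkktz2020}. Our constants are dimension-free thanks to the moment certificates of \citet{storozhenko2026}, which sharpen those of \citet{kothari2017}. A learning guarantee alone does not solve our problem. It bounds the error of one classifier on the reported labels, whereas we must certify where the withheld points of \emph{all} good classifiers lie.

\section{Model}\label{sec:model}

\paragraph{Multi-party Protocol Model.}
We use the model of \citet{dong2024}. An instance $(X,f)$ is a corpus $X$ of $n\ge3$ documents embedded in $\R^d$, with true labels $f:X\to\{-1,+1\}$. Different documents may share an embedding. The $n^+$ documents with $f(x)=+1$ are responsive. A trusted party, Trent, sees all embeddings but cannot label. Alice can label any document, and Bob can label those disclosed to him. A court settles disputed labels correctly, and a document sent to the court counts as disclosed.

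Let $B$ be the set of disclosed documents. The \emph{recall} is the fraction of responsive documents that lie in $B$. The \emph{non-responsive disclosure} is the number of non-responsive documents in $B$.

An affine function $\ell$ defines a linear classifier, which we identify with its positive set $h_\ell=\{x\in X:\ell(x)\ge0\}$. Every classifier can be represented by an $\ell$ that does not vanish on $X$. For a labeling $g$, let $\err_g(\ell)=\err_g(h_\ell)$ be the number of misclassified documents, and let $\err_g^*$ be its minimum over $\ell$. We write $\err^*=\err_f^*$.

\begin{definition}
Let $k\ge1$ be an integer. A protocol is \emph{$(k,\delta)$-accountable} if, for every instance and every strategy of Alice, when Bob follows the protocol, fewer than $\err^*+k$ responsive documents remain undisclosed with probability at least $1-\delta$. The \emph{minimum disclosure} $\OPT_{k,\delta}(X,f)$ is the infimum, over all such protocols, of the expected non-responsive disclosure on $(X,f)$ when both parties are truthful.
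\end{definition}

The protocol in this infimum may be tailored to $(X,f)$ and may take unbounded time. Elsewhere, running time is measured in the bit length of the input. As usual, we ignore the rounding of random points to finite precision.

\paragraph{Nearly Log-Concave Corpora.}
A distribution $\nu$ is \emph{$\beta$-nearly log-concave} if its density lies between $\varphi/\beta$ and $\beta\varphi$ for some log-concave probability density $\varphi$. We write $\mu$ for the distribution with density $\varphi$. The protocol knows only $\beta$.

Nondegenerate Gaussians and uniform distributions on convex bodies have $\beta=1$. The class also contains mixtures of two Gaussians, from which \citet{dong2024} generate their simulated data. With a common covariance, means at Mahalanobis distance $\Delta$, and any weights, one can take $\beta=2e^{\Delta^2/8}$.\footnote{Along the line through the means, the logarithm of the larger weighted component is an affine function minus $(|s-s_0|-\Delta/2)^2/2$. Replacing $|s-s_0|-\Delta/2$ by its positive part gives a concave function and changes the value by at most $\Delta^2/8$.}

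\paragraph{E-discovery Protocol.}
Given a reported labeling $g$, let $P=g^{-1}(+1)$ be the produced documents, $M=g^{-1}(-1)$ the withheld ones, and $m=|P|$. Our protocol samples from sets of the following kind.

\begin{definition}
A set $R\subseteq M$ is a \emph{$t$-cover} if every linear classifier $h$ with $\err_g(h)\le t$ satisfies $|(h\cap M)\setminus R|\le t/8$.
\end{definition}

The set $M$ is always a $t$-cover, and the empty set is one when $t<\err_g^*$. Figure~\ref{fig:protocol} shows the protocol. If Alice hides too much, then the truly optimal classifier has some error $t$ on her report and contains $\Omega(t)$ hidden documents. A cover at that scale retains many of them, so sampling it at a rate of order $1/t$ exposes her. The main task is to compute small covers.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{enumerate}
\item Alice labels $X$. Trent sends Bob the documents that she labels responsive, and the court settles disputes. Let $g$ be the resulting labeling.
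\item For each \emph{scale} $t\in\{k,2k,4k,\dots\}$ with $t<2n$, Trent computes a $t$-cover $R_t$. He skips the scale if $|R_t|<t/8$.
\item Let $\lambda=64\ln(1/\delta)$. At each remaining scale, Trent sends Bob $N_t=\lceil\lambda|R_t|/t\rceil$ independent uniform draws from $R_t$. The court rules on those that Bob labels responsive.
\item If at some scale at least $a_t=N_t\,t/(16|R_t|)$ draws are ruled responsive, then Trent sends Bob all of $X$.
\end{enumerate}
\end{tcolorbox}
\caption{Cover-Sampling Protocol}\label{fig:protocol}
\end{figure}

\section{Theoretical Guarantees}\label{sec:theory}

Fix $\eps\in(0,1]$ and $\beta\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $\eps$ and $\beta$ and may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

\subsection{Report Labels}\label{sec:labels}

The following theorem is our main result. Its proof is in Appendix~\ref{app:proofs}.

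\begin{theorem}\label{thm:main}
There is a threshold $\theta=C(d\ln n)^{O(1/\eps)}$ such that, for all $1\le k\le n/2$ and $\delta\in(0,1/4]$, the Cover-Sampling Protocol with the covers of Algorithm~\ref{alg:cover} satisfies the following.
\begin{enumerate}
\item (Recall) On every instance, whatever Alice does, the recall is at least $1-(\err^*+k-1)/n^+$ with probability at least $1-\delta$. That is, the protocol is $(k,\delta)$-accountable.
\item (Running time) On every instance, Trent runs in time polynomial in the input length and $\ln(1/\delta)$.
\item (Non-responsive disclosure) Let $X$ consist of $n$ independent draws from a $\beta$-nearly log-concave distribution. With probability at least $1-1/n$ over $X$, the following holds for every $f$ with $n^+\le n/2$ and $\err^*+k\ge\theta$. If Alice reports the true labels then, whatever Bob does, the non-responsive disclosure is at most
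\begin{equation}\label{eq:main}
C\left[\Big(\frac{n}{n^++k}\Big)^{1+\eps}+\ln\frac{n}{\err^*+k}\right]\ln\frac1\delta .
\end{equation}
For $\err^*+k<\theta$, the same holds with the first term in the brackets multiplied by $\theta$.
\item (Error tolerance) If, in part 3, Alice instead mislabels $k'\le k/200$ documents, then with probability at least $1-\delta$ the disclosure exceeds the stated bound by at most $k'$.
\end{enumerate}
\end{theorem}

The labels may be chosen adversarially after $X$ is drawn. For example, take $k=1$, constant $\delta$, constant $n^+/n$, and $\err^*\ge\theta$. Then the recall is at least $1-\err^*/n^+$ and the disclosure is $O(\ln(n/\err^*))$.

We now describe how covers are computed. Let $p\ge4$ be the least even integer with $2/(p-1)\le\eps$. The algorithm uses an integer $\tau\asymp(d\ln n)^{6p}$ and three large integer constants $\kappa$, $\Gamma$, and $K$, chosen in this order in the appendix. For $S\subseteq X$, let $\E_S$ be the average over $S$, and let $\|u\|_S=(\E_S u^2)^{1/2}$.

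\paragraph{Certified Slabs.}
We call $S$ \emph{certified} if it passes a polynomial-time test with two properties. First, a set that passes affinely spans $\R^d$ and satisfies
\begin{equation}\label{eq:hyper}
\E_S u^p\le\kappa\|u\|_S^p\qquad\text{for every affine function }u.
\end{equation}
Second, an affinely spanning set passes whenever $(\kappa/2)\|u\|_S^p-\E_S u^p$ is a sum of squares in the coefficients of $u$. This is the standard semidefinite test, and the factor two absorbs numerical error.

At scale $t$, put $r=\max\{t,\tau\}$ and $T=Kr$. Given $\ell$, sort $X$ by increasing $|\ell|$, breaking ties by index. A \emph{slab of $\ell$} is a prefix of this order. Let $S_j$ be the slab of size $\min\{2^jT,n\}$, for $j=0,\dots,L$, where $L$ is the first index with $S_L=X$. Let $w_j=\max_{S_j}|\ell|$.

\paragraph{Finding a Reference Classifier.}
Let $\gamma_S$ be $\kappa(r/|S|)^{1-1/p}$ rounded up to a power of two. On a certified set, a few points cannot carry much of $\sum|u|$. As a result, every nonzero $\ell$ with at most $r$ errors satisfies
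\begin{equation}\label{eq:convex}
\sum_{x\in S}\big(-g(x)\ell(x)\big)_+<4\gamma_S\sum_{x\in S}g(x)\ell(x)
\end{equation}
on every certified $S$ with $|S|\ge T$. This constraint is convex in $\ell$. The ellipsoid method therefore either proves that $\err^*_g>r$, or finds an $\ell$ that satisfies \eqref{eq:convex} on its own slabs, or meets a slab that is not certified.

\paragraph{Confining the Other Classifiers.}
Next, Trent tries to reweight the thinnest slab so that the labels are uncorrelated with every function in a complement $U$ of $\ell$. If he succeeds, every good classifier has the form $\ell+u$ with $u$ in a small ellipsoid $\cE\subseteq U$. Inequality \eqref{eq:hyper} then bounds the number of points far from the boundary on which $\ell+u$ and $\ell$ can disagree. Whenever a check fails, Trent falls back on the cover $M$. A failed check therefore costs privacy but never recall.

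\begin{algorithm}[ht]
\caption{Computing a $t$-Cover}\label{alg:cover}
\begin{algorithmic}[1]
\State \textbf{Input:} corpus $X$, labeling $g$, scale $t$.
\State Set $r=\max\{t,\tau\}$ and $T=Kr$. If $m<K^2r$, return $M$.
\State\label{ln:ell} Run the ellipsoid method over affine functions. On a query $\ell$, examine $S_L,S_{L-1},\dots,S_0$ in this order. If $S_j$ is not certified, return $M$. If $\ell$ violates \eqref{eq:convex} on $S_j$, make a cut and move to the next query. If neither happens for any $j$, accept $\ell$ and stop the search.
\State If no query is accepted within the step bound of Lemma~\ref{lem:cover}, return $\varnothing$.
\State Let $Z$ be the slab of $\ell$ of size $\lceil m/K\rceil$, and let $U=\{u\text{ affine}:\E_Z[u\ell]=0\}$.
\State\label{ln:weights} Find weights $\omega:S_0\to[1,\Gamma]$ with $\sum_{S_0}\omega gu=0$ for all $u\in U$. If there are none, return $M$.
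\State Let $\cE=\{u\in U:\|u\|_{S_0}\le3\kappa\Gamma w_0\}$. For $j<L$, compute an upper estimate $b_j$, accurate to a factor two, of
\[
\kappa\,|S_{j+1}|\,\max_{u\in\cE}\big(\|u\|_{S_{j+1}}/w_j\big)^p .
\]
\State Let $J\le L$ be the least index with $\sum_{J\le j<L}b_j\le t/8$.
\State If $\err_g(\ell)>|S_J|+2t$, return $\varnothing$. Otherwise, return $M\cap(S_J\cup h_\ell)$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound}\label{sec:lower}

Both terms of \eqref{eq:main} are necessary, for each labeling separately.

\begin{theorem}\label{thm:opt}
Let $X$ consist of $n$ independent draws from a $\beta$-nearly log-concave distribution on $\R^d$, where $d\ge C\ln^8n$. With probability at least $1-2/n$, the following holds for all $f,k,\delta$ with $n^+\le n/2$, $\theta\le\err^*+k\le n/20$, and $e^{-(\err^*+k)/96}\le\delta\le1/4$:
\[
\OPT_{k,\delta}(X,f)\asymp\left[\frac{n}{n^++k}+\ln\frac{n}{\err^*+k}\right]\ln\frac1\delta .
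\]
\end{theorem}

On these instances, our protocol is thus within a factor $C(n/(n^++k))^\eps$ of the minimum. This factor is constant when a constant fraction of the documents are responsive. The upper bound in Theorem~\ref{thm:opt} is proved in Appendix~\ref{app:opt}. For the lower bound, call a set $D$ of non-responsive documents a \emph{hiding place} if some linear classifier $h\supseteq D$ has $\err_f(h)+k\le\frac43|D|$.

\begin{lemma}\label{lem:hide}
Let $e^{-(\err^*+k)/96}\le\delta\le1/4$. In the truthful run of any $(k,\delta)$-accountable protocol on $(X,f)$, every hiding place $D$ satisfies $\E|B\cap D|\ge\frac13\ln(1/\delta)$.
\end{lemma}

\begin{proof}
Let $H\subseteq D$ have $|H|\ge\frac23|D|$, and let $f_H$ be $f$ with the documents of $H$ made responsive. Then $\err^*_{f_H}+k\le\err_f(h)-|H|+k\le|H|$. On $(X,f_H)$, Alice can play her truthful strategy for $f$. This run agrees with the truthful run on $(X,f)$ until a document of $H$ is disclosed. Accountability on $(X,f_H)$ therefore gives $\Pr[B\cap H=\varnothing]\le\delta$ in the truthful run on $(X,f)$.

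Now put each document of $D$ in $H$ independently with probability $3/4$. Since $|D|\ge\frac34(\err^*+k)$, Hoeffding's inequality gives $\Pr[|H|<\frac23|D|]\le e^{-|D|/72}\le\delta$. Hence $\E\,4^{-|B\cap D|}\le2\delta\le\sqrt\delta$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:opt}]
For the logarithmic term we use geometric buckets, as in the worst-case bound of \citet{dong2024}. Represent an optimal classifier by a function $\ell$ with distinct values on $X$. List the non-responsive documents outside $h_\ell$ by decreasing $\ell$. There are at least $n/2-\err^*\ge0.45n$ of them. Consider $z=8^i(\err^*+k)\le0.45n$ with $i\ge1$. Lowering the threshold to include the first $z$ listed documents gives a classifier $h$ with $\err_f(h)+k\le9z/8$. So the documents in positions $z/8+1,\dots,z$ form a hiding place. These hiding places are disjoint, and there are at least $c\ln(n/(\err^*+k))$ of them. Lemma~\ref{lem:hide} gives the logarithmic term.

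For the other term, choose coordinates in which $\mu$ is isotropic. \citet{guedon2011} show that
\[
\mu\big(\big|\|x\|_2-\sqrt d\big|\ge s\sqrt d\big)\le C\exp\big(-c\sqrt d\min\{s,s^3\}\big)\qquad\text{for all }s\ge0.
\]
Moreover, $x\cdot x'$ has exponential tails at scale $\|x\|_2$ when $x$ is fixed (see (F1) in the appendix). Put $\eta=1/(2\ln n)$. Since $d\ge C\ln^8n$, a union bound shows that, with probability at least $1-1/n$, the Gram matrix of every pair of documents, divided by $d$, is within $\eta$ of the identity in operator norm.

Let $Q$ be the standard Gaussian tail function, and choose $a$ with $Q(a)=C_1(n^++k)/n$ for a large constant $C_1$. If this is impossible with $a\ge1$, then $n/(n^++k)\le C$ and the logarithmic term already suffices. Otherwise $1\le a\le\sqrt{2\ln n}$, so $\eta a^2\le1$ and $Q(a/\sqrt{1\pm\eta})\asymp Q(a)$. Draw a standard Gaussian vector $G$ and let $h=\{x\in X:G\cdot x\ge a\sqrt d\}$. Each document lies in $h$ with probability $\asymp Q(a)$. By comparing bivariate Gaussian densities, each pair lies in $h$ with probability at most
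\[
\tfrac{1+\eta}{1-\eta}\,Q\big(a/\sqrt{1+\eta}\big)^2\le CQ(a)^2.
\]
Let $D$ be the set of non-responsive documents in $h$. For large $C_1$, we have $\E|D|\ge6(n^++k)$ and $\E|D|^2\le C(\E|D|)^2$. By the Paley--Zygmund inequality, $|D|\ge3(n^++k)$ with probability at least $c$. In that case $D$ is a hiding place, because $\err_f(h)\le|D|+n^+$. Therefore
\[
c\ln(1/\delta)\le\E_G\sum_{x\in D}\Pr[x\in B]\le CQ(a)\sum_{x:f(x)=-1}\Pr[x\in B],
\]
and the last sum is the expected non-responsive disclosure.
\end{proof}

\section{Can We Be Nearly Minimal on Every Corpus?}\label{sec:hard}

In the realizable setting, the critical points protocol is efficient and minimal with no distributional assumption. In the non-realizable setting, even a very weak form of this guarantee is out of reach. The reduction is in the spirit of the hardness of maximum feasible subsystems with mandatory constraints \citep{amaldi1995}.

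\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$. Suppose that a $(1,1/4)$-accountable protocol runs in polynomial time, and that its truthful run has expected non-responsive disclosure at most $n^{1-\eps}(\OPT_{1,1/4}(X,f)+1)$ on every instance. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
We decide whether a graph on $[N]$ has an independent set of size $z\le N$. Let $s\ge1$ be an integer to be chosen, and let $d=N+s$. For $v\in[N]$ and $\sigma\in\{\pm1\}^s$, define $y_{v,\sigma}\in\{-1,0,1\}^d$ as follows. It is $+1$ at $v$, it is $-1$ at the neighbors of $v$, it is $0$ at the other vertices, and its last $s$ coordinates are $\sigma$. Put $b=N2^s$. The instance has
\begin{itemize}
\item $b$ non-responsive \emph{blue} documents $x_{v,\sigma}=y_{v,\sigma}/(\|y_{v,\sigma}\|_1-1)$;
\item $3b$ non-responsive \emph{red} documents at each of the $2d$ locations $\pm e_i$;
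\item $z-1$ responsive documents at the origin.
\end{itemize}
Thus $n\le8dN2^s$.

Suppose that $I$ is an independent set of size $z$. Fix $\sigma$, and let $w$ be $+1$ on $I$, $-1$ on the other vertices, and $\sigma$ on the last coordinates. The classifier $\{w\cdot x\ge1+1/d\}$ contains exactly $H_\sigma=\{x_{v,\sigma}:v\in I\}$. Making $H_\sigma$ responsive gives an instance with optimal error at most $z-1<|H_\sigma|$. As in Lemma~\ref{lem:hide}, the truthful run on $(X,f)$ must disclose a document of $H_\sigma$ with probability at least $3/4$.

Suppose instead that there is no such set. We claim that $\OPT_{1,1/4}(X,f)\le8d$. A classifier $\{w\cdot x\ge a\}$ with no red document has $|w_i|<a$ for all $i$, so it excludes the origin. If it contains $x_{v,\sigma}$, then $w$ agrees in sign with $y_{v,\sigma}$ on the whole support of $y_{v,\sigma}$. Its blue documents therefore share one $\sigma$ and correspond to an independent set, so there are at most $z-1$ of them.

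Now let Alice's confirmed report be $f$, and suppose that she hides a set $H$ large enough to violate the recall guarantee. Let $h$ be optimal for the true labels. Inequality \eqref{eq:half} in the appendix gives $2|H\cap h|>\err_f(h)$. If $h$ had $b'$ blue documents and no red ones, then $\err_f(h)=b'+z-1\ge2b'$, which is a contradiction. So $h$ contains $j\ge1$ red locations and $b'\le b$ blue documents. The number of hidden red documents in $h$ is then at least $(3bj+b')/2-b'\ge bj$. Hence a third of the documents at some location are hidden, and four draws from each location find one with probability at least $1-(2/3)^4>3/4$. Consider the protocol that makes these draws and discloses everything if it finds a responsive document, or if the corpus or confirmed report differs from $(X,f)$. It is accountable, which proves the claim.

In the second case, the given protocol has expected disclosure at most $72d^2N2^{(1-\eps)s}$. This is at most $2^s/4$ for some $s=O(\log N)$, so the instance has polynomial size. Simulate the truthful run, choose $\sigma$ uniformly, and accept if some $x_{v,\sigma}$ was disclosed. The acceptance probability is at least $3/4$ in the first case and at most $1/4$ in the second.
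\end{proof}

\section{Conclusion}

The recall guarantee known for one-dimensional e-discovery can be achieved in polynomial time in every dimension. On nearly log-concave corpora, its privacy cost is dimension-free and nearly minimal. On arbitrary corpora, nearly minimal disclosure is intractable.

Several questions remain. We do not know whether an efficient protocol with unconditional recall can remove the $\eps$ in \eqref{eq:main}. Our threshold $\theta$ is a large polynomial in $d$, so the disclosure bound does not cover the TREC data of \citet{dong2024}, where $d$ is comparable to $n$. Corpora with well-separated clusters also fall outside our assumption. Finally, Alice labels the whole corpus in our protocol, and it would be valuable to obtain the same guarantees with the review effort of continuous active learning.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:labels}: Recall and Running Time}

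Nothing in this subsection uses an assumption on $X$.

\begin{lemma}\label{lem:sample}
With any choice of covers, the Cover-Sampling Protocol is $(k,\delta)$-accountable, and Step 3 makes at most $2\lambda\sum_t|R_t|/t$ draws. If Alice withholds at most $k/200$ responsive documents, then Step 4 is triggered with probability at most $\delta$. If she withholds none, it is never triggered.
\end{lemma}

\begin{proof}
When Bob is truthful, every document of $P$ is responsive. Let $H$ be the set of responsive documents in $M$, and suppose that $|H|\ge\err^*+k$. Let $h$ be optimal for the true labels. Then $\err^*=\err_g(h)-|H\cap h|+|H\setminus h|$, and so
\begin{equation}\label{eq:half}
2|H\cap h|\ge\err_g(h)+k.
\end{equation}
Let $t$ be the least scale with $t\ge\err_g(h)$. Either $t=k$ or $t<2\err_g(h)$, so $|H\cap h|\ge t/4$. Since $R_t$ is a $t$-cover, $|H\cap R_t|\ge t/8$. The number of responsive draws at this scale is binomial with mean at least $2a_t\ge\lambda/8$. By the Chernoff bound, it falls below $a_t$ with probability at most $e^{-\lambda/64}=\delta$.

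The bound on the number of draws holds because $\lambda|R_t|/t\ge1$ at every scale that is not skipped.

Finally, whatever Bob does, only draws from $H$ are ruled responsive. If $|H|\le k/200$, their number at scale $t$ has mean at most $0.08a_tk/t$. It reaches $a_t$ with probability at most $(0.08\,e\,k/t)^{a_t}\le(k/4t)^{a_t}\le\delta^5k/t$, since $a_t\ge4\ln(1/\delta)$. The sum over all scales is at most $2\delta^5\le\delta$.
\end{proof}

We take $K$ large enough that $(1+\Gamma)\gamma_S\le1/8$ whenever $|S|\ge Kr$. This is possible because such sets have $\gamma_S\le2\kappa K^{-3/4}$.

\begin{lemma}\label{lem:confine}
Let $\ell^*$ be a nonzero affine function with $\err_g(\ell^*)\le r$.
\begin{enumerate}
\item The function $\ell^*$ satisfies \eqref{eq:convex} on every certified $S$ with $|S|\ge T$.
\item Suppose that $S_0\subseteq Z$, that $S_0$ is certified, that $\ell$ satisfies \eqref{eq:convex} on $S_0$, and that the weights of line~\ref{ln:weights} exist. Then $\ell^*$ is a positive multiple of $\ell+u$ for some $u\in\cE$.
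\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be certified. H\"older's inequality gives $\E_Su^2\le(\E_S|u|)^{2/3}(\E_Su^4)^{1/3}$. With \eqref{eq:hyper}, this implies $\|u\|_S\le\kappa^{2/p}\E_S|u|$. A second use of H\"older's inequality shows that, for $D\subseteq S$ with $|D|\le r$,
\[
\sum_D|u|\le r^{1-1/p}(\kappa|S|)^{1/p}\|u\|_S\le\gamma_S\sum_S|u|.
\]
Thus $\sum_S(-g\ell^*)_+\le\gamma_S\sum_S|\ell^*|$ and $\sum_Sg\ell^*\ge(1-2\gamma_S)\sum_S|\ell^*|\ge\frac12\sum_S|\ell^*|>0$. This proves part 1.

For part 2, all sums are over $S_0$. Every affine $v$ that satisfies \eqref{eq:convex} on $S_0$ has
\[
\sum\omega gv\ge\sum|v|-(1+\Gamma)\sum(-gv)_+\ge\tfrac12\sum|v|>0.
\]
This applies to both $\ell$ and $\ell^*$. Write $\ell^*=a\ell+u$ with $u\in U$. Then $\sum\omega g\ell^*=a\sum\omega g\ell$, so $a>0$, and we rescale to make $a=1$. Now $\frac12\sum|\ell^*|\le\sum\omega g\ell\le\Gamma Tw_0$. Hence $\|\ell^*\|_{S_0}\le2\kappa\Gamma w_0$, and $\|u\|_{S_0}\le3\kappa\Gamma w_0$.
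\end{proof}

\begin{lemma}\label{lem:cover}
With a suitable polynomial bound on the number of ellipsoid steps, Algorithm~\ref{alg:cover} runs in polynomial time and returns a $t$-cover on every input.
\end{lemma}

\begin{proof}
Returning $M$ is always correct. Suppose that a query $\ell$ violates \eqref{eq:convex} on a certified slab $S$. Let $D=\{x\in S:g(x)\ell(x)<0\}$, and define the linear functional
\[
\Lambda(v)=4\gamma_S\sum_Sgv+\sum_Dgv .
\]
Then $\Lambda(\ell)\le0$. By Lemma~\ref{lem:confine}, $\Lambda(\ell^*)>0$ for every nonzero $\ell^*$ with at most $r$ errors. We use $\Lambda$ as the cut. If $\Lambda$ vanishes identically, then no such $\ell^*$ exists and the search ends without accepting.

If some classifier has at most $r$ errors, then the affine functions that represent it without vanishing on $X$ form a nonempty open rational polyhedral cone. The part of this cone inside the unit ball contains a ball of radius $2^{-\mathrm{poly}}$, where the polynomial is in the input length. No cut removes any of it. The central-cut ellipsoid method \citep{gls1988} therefore cannot make more than polynomially many cuts. If this bound is exceeded, then $\err_g^*>r\ge t$, and $\varnothing$ is a $t$-cover.

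Suppose that the last line is reached, and let $h$ have $\err_g(h)\le t$. By Lemma~\ref{lem:confine}, $h=h_{\ell+u}$ for some $u\in\cE$. We have $w_0>0$, since \eqref{eq:convex} is strict. If $h$ and $h_\ell$ disagree at $x\in S_{j+1}\setminus S_j$, then $|u(x)|\ge|\ell(x)|\ge w_j$. By \eqref{eq:hyper} and Markov's inequality, there are at most $b_j$ such documents. So $h$ and $h_\ell$ disagree on at most $t/8$ documents outside $S_J$. It follows that $M\cap(S_J\cup h_\ell)$ is a $t$-cover. It also follows that $\err_g(\ell)\le|S_J|+2t$ whenever such an $h$ exists, so returning $\varnothing$ in the other case is correct.

Apart from the search, the algorithm solves one linear program and approximates $L$ generalized eigenvalues. All of this takes polynomial time.
\end{proof}

\subsection{Properties of Nearly Log-Concave Corpora}

For a distribution $\mu$, write $\|u\|_\mu=(\E_\mu u^2)^{1/2}$. For polynomials in the coefficients of $u$, write $A\preceq A'$ if $A'-A$ is a sum of squares. We use three known facts.

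\begin{description}
\item[(F1)] Marginals of log-concave distributions, and their restrictions to convex sets, are log-concave. If $\mu$ has a log-concave density and $u\ne0$ is affine, then $\mu(|u|\ge s\|u\|_\mu)\le Ce^{-cs}$ and $\mu(|u|\le s\|u\|_\mu)\le Cs$ for all $s>0$. An isotropic log-concave density on $\R^2$ is at most $Ce^{-c\|x\|_2}$ at $x$. See \citet{lovasz2007}, \citet{carbery2001}, and \citet{klivans2009}.

\item[(F2)] If $\mu$ is isotropic and log-concave and $p$ is even, then $(Cp)^p\|v\|_2^p-\E_\mu(v\cdot x)^p$ is a sum of squares in $v$, with a universal $C$ \citep[Theorem~1.3]{storozhenko2026}.

\item[(F3)] Let $X$ consist of $n$ independent draws from $\nu$. With probability at least $1-1/(2n)$, every set $A$ in a given class of VC dimension at most $V$ satisfies
\[
\big||X\cap A|-n\nu(A)\big|\le C\sqrt{n\nu(A)V\ln n}+CV\ln n .
\]
This is the relative deviation bound of Vapnik and Chervonenkis \citep[Section~5]{boucheron2005}.
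\end{description}

Given a nonconstant affine function $\ell$, let $F(w)=\mu(|\ell|\le w)$, and let $\mu_w$ be $\mu$ conditioned on $\{|\ell|\le w\}$.

\begin{lemma}\label{lem:regular}
There are a constant $\kappa$ and an integer $\tau\asymp(d\ln n)^{6p}$, with $\tau\ge256$, for which the following holds. Let $X$ consist of $n$ independent draws from a $\beta$-nearly log-concave $\nu$. With probability at least $1-1/n$:
\begin{description}
\item[(R1)] Every intersection $A$ of at most three halfspaces has $cn\mu(A)-\sqrt\tau\le|X\cap A|\le Cn\mu(A)+\sqrt\tau$.
\item[(R2)] Let $S$ be a slab of a nonconstant $\ell$ with $|S|\ge\tau$, and let $w=\max_S|\ell|$. Then $S$ is certified, $|S|\asymp nF(w)$, and $\|u\|_S\asymp\|u\|_{\mu_w}$ for every affine $u$.
\end{description}
\end{lemma}

We call a corpus \emph{regular} if it satisfies (R1) and (R2).

\begin{proof}
Apply (F3) to the sets defined by three polynomial inequalities of degree at most $p$. This class has $V\le C(d+1)^p$, and (R1) follows.

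\emph{No slab has outliers.} Log-concavity gives $\sqrt{\varphi(x)\varphi(x')}\le\varphi((x+x')/2)$, and so $\int\sqrt{\varphi\cdot\sup\varphi}\le2^d$. Hence $\nu(\varphi<e^{-a}\sup\varphi)\le\beta2^de^{-a/2}$. For $a=C(d+\ln n)$, with probability at least $1-1/(2n)$, every $x\in X$ has $\varphi(x)\ge e^{-a}\sup\varphi$.

Fix $\ell$, $S$, and $w$ as in (R2), and let $\Sigma=\{|\ell|\le w\}$. Take $x\in S$ and an affine $u$ with $\|u\|_{\mu_w}=1$. The set $A=\Sigma\cap\{|u|\le2\}$ has $\mu_w(A)\ge3/4$. By log-concavity, $(A+x)/2\subseteq\Sigma$ has $\mu_w$-measure at least $\frac342^{-d}e^{-a/2}$. On this set, $|u|\ge|u(x)|/2-1$. The tail bound in (F1) now gives $|u(x)|\le C(d+\ln n)$.

\emph{Moments converge.} Let $\nu_w$ be $\nu$ conditioned on $\Sigma$. Its density is within a factor $\beta^2$ of that of $\mu_w$. Choose coordinates in which $\nu_w$ is isotropic. By the previous step, all coordinates of all points of $S$ are at most $\rho=C(d+\ln n)$ in absolute value. Almost surely, no hyperplane contains $d+1$ documents, so $S$ is $X\cap\Sigma$ with at most $2d$ documents removed. Fact (F3) then gives $|S|\asymp nF(w)$. For every monomial $\pi$ of degree at most $p$ and every real $s$, it also gives
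\[
\big|\Pr\nolimits_S[\pi>s]-\nu_w(\pi>s)\big|\le C\sqrt{V\ln n/\tau}.
\]
Integrate this over $|s|\le\rho^p$, and use the tail bound in (F1) for larger $|s|$. We obtain
\[
|\E_S\pi-\E_{\nu_w}\pi|\le C\rho^p\sqrt{V\ln n/\tau}+Ce^{-c\rho}\le\tfrac12(d+1)^{-p},
\]
provided that the constants in $\rho$ and then in $\tau$ are large enough.

\emph{The slab is certified.} Write $u(x)=v\cdot(1,x)$, so that $\E_{\nu_w}u^2=\|v\|_2^2$. The moment bound gives $|\E_Su^2-\|v\|_2^2|\le\|v\|_2^2/2$. This proves the comparison of norms and shows that $S$ affinely spans $\R^d$. Similarly, $\E_Su^p-\E_{\nu_w}u^p$ is a quadratic form in $v^{\otimes p/2}$ of operator norm at most one, so $\E_Su^p\preceq\E_{\nu_w}u^p+\|v\|_2^p$.

Since $u(x)^p$ is a square for each $x$, we have $\E_{\nu_w}u^p\preceq\beta^2\E_{\mu_w}u^p$. A nonnegative binary form is a sum of squares, so $(y+y')^p\preceq2^{p-1}(y^p+y'^p)$. Splitting $u$ into its mean and its centered part, and applying (F2) after an affine change of variables, gives
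\[
\E_{\mu_w}u^p\preceq C\big[(\E_{\mu_w}u)^p+(\Var_{\mu_w}u)^{p/2}\big]\preceq C\|u\|_{\mu_w}^p .
\]
Finally, if $0\le A\le A'$ are quadratic forms, then $A^{p/2}\preceq A'^{p/2}$. The comparison of norms therefore yields $\E_Su^p\preceq C\|u\|_S^p$. We take $\kappa\ge2C$.
\end{proof}

The next lemma is the geometric part of the argument. It shows that a function nearly orthogonal to $\ell$ is controlled everywhere by its size on a thin slab. The proof takes place in two dimensions, which is why $d$ does not appear.

\begin{lemma}\label{lem:geometry}
Let $\mu$ have a log-concave density, and let $\ell$ be nonconstant. Suppose that $0<F(W)<\frac14\min\{\mu(\ell>0),\mu(\ell<0)\}$. Then:
\begin{description}
\item[(a)] $w/(4W)\le F(w)/F(W)\le4w/W$ for all $0<w\le W$.
\end{description}
Suppose further that $u$ is affine and $\|u\|_{\mu_W}\le A\|u-a\ell\|_{\mu_W}$ for all real $a$. Then, with constants that depend only on $A$, the following hold for $0<w\le cW$.
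\begin{description}
\item[(b)] For some $\sigma\in\{\pm1\}$, we have $\mu_w\big(w/2\le\sigma\ell<w,\ \sigma u\le-c\|u\|_{\mu_w}\big)\ge c$.
\item[(c)] For all $w'>0$, we have $\|u\|_{\mu_{w'}}\le C\|u\|_{\mu_w}\big(1+\|\ell\|_{\mu_{w'}}/W\big)$.
\item[(d)] If $\|u\|_{\mu_w}\le\alpha$, $0<\alpha\le cW$, and $w'\ge C\alpha$, then $\mu(|u|\ge|\ell|\ge w')\le CF(W)(\alpha/W)e^{-cw'/\alpha}$.
\end{description}
\end{lemma}

\begin{proof}
Let $\psi$ be the log-concave density of $\ell$, let $\rho$ be the smaller of the two masses in the statement, and put $W_1=\rho/(4\psi(0))$. Suppose that $\psi(s)>2\psi(0)$ for some $s\in(0,W_1]$. Then $\psi(-y)\le\psi(0)2^{-y/W_1}$ for all $y>0$, so $\mu(\ell<0)<\rho$, a contradiction. By symmetry, $\psi\le2\psi(0)$ on $[-W_1,W_1]$. Suppose next that $\psi(s)<\psi(0)/2$ for some $s\in(0,W_1]$. Then $\psi(y)\le\psi(0)2^{-y/W_1}$ for $y\ge W_1$, so $\mu(\ell>0)\le3\psi(0)W_1<\rho$, again a contradiction. Thus $\psi$ is within a factor two of $\psi(0)$ on $[-W_1,W_1]$. In particular $F(W_1)\ge\rho/4$, so $W<W_1$, and (a) follows.

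Rescale so that $W=1$, and write $s=\ell(x)$. Decompose
\[
u=as+b+\zeta y,
\]
where $\zeta\ge0$ and, under $\mu_1$, the affine function $y$ has mean zero and variance one and is uncorrelated with $s$. If $u$ is a function of $s$ alone, we take $\zeta=0$ and let $y$ be an independent standard Gaussian. Let $\chi(s,y)$ be the log-concave joint density of $(s,y)$ under $\mu$, divided by $F(1)$. On the strip $|s|\le1$, it is a probability density whose $s$-marginal lies in $[1/8,2]$. Its covariance is diagonal with entries of constant order, so (F1) gives
\begin{equation}\label{eq:strip}
\chi(s,y)\le Ce^{-c|y|}\qquad\text{for }|s|\le1.
\end{equation}
For each $|s|\le1$, we have $\int\chi(s,y)\,dy\ge1/8$. By \eqref{eq:strip}, there is therefore a constant $c'$ such that $\{y:\chi(s,y)\ge c'\}$ is an interval of length at least $c'$ inside $[-C,C]$. Use this at $s=-1,0,1$. The convex set $\{\chi\ge c'\}$ then contains a rectangle $[-c,c]\times I$, where $I\subseteq[-C,C]$ is a closed interval of length $c$.

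Put $\Delta=|b|+\zeta$. The hypothesis on $u$ gives $\|u\|_{\mu_1}\le A\Delta$, and so $|a|\le C\Delta$. With \eqref{eq:strip}, this shows that
\begin{equation}\label{eq:near}
\|u\|_{\mu_{w'}}\le C\Delta\qquad\text{for }0<w'\le1.
\end{equation}
The maximum of $|b+\zeta y|$ on $I$ is at least $c\Delta$ and is attained at an endpoint. On the quarter $I'$ of $I$ next to this endpoint, $b+\zeta y$ has a constant sign $-\sigma$ and at least half of the maximum modulus. When $w$ is at most a small constant, the term $as$ changes this little, and $\sigma u\le-c\Delta$ on $\{w/2\le\sigma s<w\}\times I'$. By (a), this rectangle has $\mu_w$-measure at least $c$. Together with \eqref{eq:near}, this proves (b) and shows that $\|u\|_{\mu_w}\asymp\Delta$.

It remains to control $\chi$ outside the strip. Fix $y_0\in I$. For $|s|\ge1$, the point $(s/|s|,\,y_0+(y-y_0)/|s|)$ is the convex combination of $(0,y_0)$ and $(s,y)$ that gives weight $1/|s|$ to the latter. Log-concavity, the bound $\chi(0,y_0)\ge c'$, and \eqref{eq:strip} give $\chi(s,y)\le e^{C|s|-c|y|}$. Hence, for some constant $C'$,
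\begin{equation}\label{eq:far}
\chi(s,y)\le e^{-c|y|}\qquad\text{whenever }|y|\ge C'(1+|s|).
\end{equation}
For $w'\ge1$, the density of $(s,y)$ under $\mu_{w'}$ is at most $\chi$. Splitting along the region in \eqref{eq:far} gives $\E_{\mu_{w'}}y^2\le C+C'^2\,\E_{\mu_{w'}}(1+|s|)^2$. This proves (c) for $w'\ge1$, and \eqref{eq:near} proves it for $w'\le1$.

In (d), we have $|a|,|b|,\zeta\le C\alpha$. Thus $|u|\ge|s|\ge w'$ forces $|as+b|\le|s|/2$, and therefore $|y|\ge c|s|/\alpha\ge C'(1+|s|)$. Integrating \eqref{eq:far} over $\{|s|\ge w',\ |y|\ge c|s|/\alpha\}$ gives at most $C\alpha e^{-cw'/\alpha}$, as required.
\end{proof}

\subsection{Proofs in Section~\ref{sec:labels}: Non-responsive Disclosure}

We first show that the weights exist. This step fixes $\Gamma$ and $K$.

\begin{lemma}\label{lem:weights}
There are constants $\Gamma$, $K$, and $c_1\le K^{-2}$ for which the following holds. Let $X$ be regular, $m\le2n/3$, and $\tau\le r\le c_1m$. Let $\ell$ be nonconstant, have $\err_g(\ell)\le m/4$, and satisfy \eqref{eq:convex} on $S_0$. Then Lemma~\ref{lem:geometry} applies to every $u\in U$, with $W=\max_Z|\ell|$, $w=w_0$, and constant $A$. Moreover,
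\begin{equation}\label{eq:widths}
\frac{w_0}{\min\{w_j,W\}}\le\frac{CT}{\min\{|S_j|,|Z|\}}\qquad\text{for all }j,
\end{equation}
and the weights of line~\ref{ln:weights} exist.
\end{lemma}

\begin{proof}
The unnamed constants in this proof do not depend on $\Gamma$, $K$, or $c_1$. Since $|P|=m$ and $|M|\ge m/2$, each side of $\ell$ contains at least $m/4$ documents. By (R1), each side has $\mu$-measure at least $cm/n$. We have $|Z|\ge T\ge\tau$, so (R2) gives $F(W)\le Cm/(Kn)$. For large $K$, the first hypothesis of Lemma~\ref{lem:geometry} therefore holds. Every $u\in U$ has $\|u\|_Z\le\|u-a\ell\|_Z$ for all $a$, so (R2) gives the second hypothesis. Part (a) of that lemma and (R2) give \eqref{eq:widths}. In particular $w_0/W\le CK^2c_1$, which is as small as required once $c_1$ is small.

Take $u\in U$. By Lemma~\ref{lem:geometry}(b), (R1), and (R2), there are a sign $\sigma$ and at least $cT-\sqrt\tau$ documents with
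\[
w_0/2\le\sigma\ell<w_0\qquad\text{and}\qquad\sigma u\le-c\|u\|_{S_0}.
\]
All of them lie in $S_0$. Each one with $g\ne\sigma$ contributes at least $w_0/2$ to the left side of \eqref{eq:convex}, so at most $8\gamma_{S_0}T$ of them have $g\ne\sigma$. For large $K$, at least $cT/2$ remain. Hence
\begin{equation}\label{eq:twosided}
\sum_{S_0}(-gu)_+\ge c_2T\|u\|_{S_0}\ge c_2\sum_{S_0}(gu)_+,
\end{equation}
where $c_2$ does not depend on $K$. We fix $\Gamma\ge1/c_2$, then $K$, and then $c_1$.

The functionals $u\mapsto\sum_{S_0}\omega gu$, for $\omega\in[1,\Gamma]^{S_0}$, form a compact convex subset of the dual of $U$. If this set missed zero, some $u\in U$ would make all of them positive. Choosing $\omega=\Gamma$ where $gu<0$ and $\omega=1$ elsewhere would give $\sum(gu)_+>\Gamma\sum(-gu)_+$. This contradicts \eqref{eq:twosided}.
\end{proof}

From now on, constants may depend on $\Gamma$ and $K$. Put $q=p/(p-1)$.

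\begin{lemma}\label{lem:size}
There is a constant $c_0$ for which the following holds. Let $X$ be regular and $0<m\le2n/3$, and suppose that
\begin{equation}\label{eq:fine}
n(r/m)^p\le c_0t .
\end{equation}
If Algorithm~\ref{alg:cover} returns a nonempty set $R_t$, then both $|R_t|$ and $\err_g^*$ are at most $Ct(r/t)^q$.
\end{lemma}

\begin{proof}
Since $t\le r$ and $m\le n$, inequality \eqref{eq:fine} implies
\[
r\le c_0^{1/(p-1)}m\qquad\text{and}\qquad r^{1-1/p}n^{1/p}\le c_0^{1/p}m .
\]
We take $c_0$ small throughout. In particular $r\le c_1m$, so the search is run.

\emph{The search meets only certified slabs.} The set $X$ is certified by (R2). The zero function violates \eqref{eq:convex} on $X$. So does every other constant function, since it makes at least $m/2$ errors while $4\gamma_Xn\le8\kappa r^{1-1/p}n^{1/p}<m/2$. Thus constant queries are cut at $S_L=X$. For nonconstant queries, all $S_j$ are certified by (R2). We may therefore assume that a nonconstant $\ell$ is accepted.

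\emph{The accepted function has few errors.} By (R2), $\mu_{w_{j+1}}(|\ell|\le w_j)\ge c$. The small-ball bound in (F1) gives
\begin{equation}\label{eq:growth}
\|\ell\|_{S_{j+1}}\asymp\|\ell\|_{\mu_{w_{j+1}}}\le Cw_j .
\end{equation}
Each error of $\ell$ in $S_{j+1}\setminus S_j$ contributes at least $w_j$ to the left side of \eqref{eq:convex} on $S_{j+1}$. There are therefore at most $C\gamma_{S_{j+1}}|S_{j+1}|\le Cr^{1-1/p}|S_{j+1}|^{1/p}$ such errors. Summing over $j$ gives
\[
\err_g(\ell)\le T+Cr^{1-1/p}n^{1/p}\le m/4 .
\]
So Lemma~\ref{lem:weights} applies, and the last line of the algorithm is reached.

\emph{The slab $S_J$ is small.} Let $u\in\cE$. By Lemma~\ref{lem:geometry}(c), (R2), and \eqref{eq:growth}, we have $\|u\|_{S_{j+1}}\le Cw_0(1+w_j/W)$. Then \eqref{eq:widths} gives
\[
\frac{\|u\|_{S_{j+1}}}{w_j}\le\frac{Cw_0}{\min\{w_j,W\}}\le C\Big(2^{-j}+\frac rm\Big).
\]
Consequently, for every $i\ge0$,
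\[
\sum_{i\le j<L}b_j\le Cr\,2^{-i(p-1)}+Cn(r/m)^p .
\]
By \eqref{eq:fine}, the second term is at most $t/16$. So is the first, once $2^i\ge C(r/t)^{1/(p-1)}$. Hence $|S_J|\le Ct(r/t)^q$. If the output is nonempty, then $\err_g^*\le\err_g(\ell)\le|S_J|+2t$ and $|R_t|\le|S_J|+\err_g(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 1 and 2 follow from Lemmas~\ref{lem:sample} and~\ref{lem:cover}. For parts 3 and 4, let $X$ be regular, and set $\theta=C_2\tau^3$ for a large constant $C_2$. Suppose that Alice mislabels $k'\le k/200$ documents. Whatever Bob does, $g$ and $f$ differ on at most $k'$ documents. Step 1 therefore discloses at most $k'$ non-responsive documents, and
\[
m\le2n/3,\qquad m+k\asymp n^++k,\qquad\err_g^*+k\asymp\err^*+k .
\]
By Lemma~\ref{lem:sample}, it remains to bound $\sum_t|R_t|/t$. If $m\le k$, this sum is at most $2n/k\le4n/(m+k)$. So assume that $m>k$, which gives $m\asymp n^++k$.

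Call a scale \emph{good} if it satisfies \eqref{eq:fine}, and \emph{bad} otherwise. At a bad scale, $m/r\le C(n/t)^{1/p}$. Substituting this in $n/t=(n/m)(r/t)(m/r)$ gives
\begin{equation}\label{eq:bad}
\frac{|R_t|}{t}\le\frac nt\le C\Big(\frac nm\cdot\frac rt\Big)^q .
\end{equation}

First consider the scales $t\ge\tau$, where $r=t$. The numbers $n/t$ form a geometric sequence, so the bad scales contribute at most $C(n/m)^q$ in total. By Lemma~\ref{lem:size}, each good scale contributes at most $C$, and it contributes nothing unless $t\ge\max\{k,c\,\err_g^*\}$. The good scales thus contribute at most $C+C\ln(n/(\err^*+k))$.

Next consider the scales $t<\tau$, which exist only if $k<\tau$. By Lemma~\ref{lem:size} and \eqref{eq:bad}, they contribute at most $C\tau^q(n/m)^q$ in total. Since $\tau^q\le\theta$, this proves the claim for $\err^*+k<\theta$.

Finally, suppose that $k<\tau$ and $\err^*+k\ge\theta$. Then $m\ge\err_g^*\ge C_2\tau^3/2$. By Lemma~\ref{lem:size}, every good scale below $\tau$ has an empty cover. If some scale below $\tau$ is bad, then $n/m>c_0m^{p-1}/\tau^p\ge\tau^p$. Hence
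\[
\tau^q(n/m)^q\le(n/m)^{1+2/(p-1)}\le(n/m)^{1+\eps},
\]
which gives \eqref{eq:main}.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}\label{app:opt}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:opt}]
Run the Cover-Sampling Protocol with a smallest $t$-cover at each scale. By Lemma~\ref{lem:sample}, this protocol is accountable. Let $X$ be regular and $g=f$, so that $m=n^+$. Scales below $\err^*$ have empty covers, and all other scales have $t\ge\theta/2\ge\tau$. For any constant $c_3>0$, the scales with $t>c_3m$ contribute at most $Cn/(n^++k)$ to $\sum_t|R_t|/t$. It therefore suffices to find a cover of size at most $Ct$ when $\max\{\tau,\err^*\}\le t\le c_3m$, for a small $c_3$.

Let $\ell$ represent an optimal classifier without vanishing on $X$, and take $r=t$. Since $\ell$ makes at most $t\le m/4$ errors, it is nonconstant. By (R2) and Lemma~\ref{lem:confine}, it satisfies \eqref{eq:convex} on $S_0$. Lemmas~\ref{lem:weights} and~\ref{lem:confine} then show that every classifier with at most $t$ errors is $h_{\ell+u}$ for some $u\in\cE$.

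Let $J$ be a large constant, and take $c_3$ small enough that $2^JT\le|Z|$. By \eqref{eq:widths}, $W\ge w_J\ge c2^Jw_0$. We apply Lemma~\ref{lem:geometry}(d) with $\alpha=Cw_0$ and $w'=w_J$. By part (a) of that lemma and (R2), $F(W)w_0/W\le CT/n$. Hence
\[
\mu(\ell\le-w_J,\ \ell+u\ge0)\le C(T/n)e^{-c2^J}.
\]
By (R1), this intersection of two halfspaces contains at most $CTe^{-c2^J}+\sqrt\tau\le t/8$ documents. It contains every document of $h_{\ell+u}$ outside $S_J\cup h_\ell$. So $M\cap(S_J\cup h_\ell)$ is a $t$-cover, and its size is at most $2^JT+t\le Ct$.
\end{proof}

\end{document}
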